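# The leading constant of the integrality ratio for Group Steiner Trees in HSTs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [*SIAM J. Comput.*, 2007] showed that the flow-based relaxation of the Group Steiner Tree problem has integrality ratio $\Theta(\log^2 k)$ on Hierarchically Well-Separated Trees (HSTs), where $k$ is the number of groups. We determine the leading constant when the groups consist of leaves. Over all ultrametric trees, the worst-case ratio is $(\frac1{16}+o(1))\log_2^2 k$. For $c$-HSTs with any fixed $c>1$, we express the constant through an extremal problem on electrical networks; for integer $c$ the ratio is $(\frac{c-1}{8c\ln c}+o(1))\ln^2k$.

We also characterize the continuous level-dependent multipliers with which fractional solutions on $c$-HSTs can be rounded. It follows that an asymptotically worst fractional solution must spread its cost evenly, on the scale of $\log k$ levels, over the top $\frac12\log_c k$ levels. The upper bounds come from a new rounding procedure, which maps copies of one fixed tree at random into the input.

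**Keywords and phrases.** Group Steiner Tree, integrality ratio, ultrametric, percolation, effective resistance, randomized rounding.

## 1 Introduction

The linear programming relaxation of Set-Cover with $k$ elements has integrality ratio $(1+o(1))\ln k$. Group-Steiner-Tree on an HST is a hierarchical version of Set-Cover, and there the ratio is $\Theta(\log^2k)$ [HKK⁺07]. We ask what takes the place of the sharp expression $\ln k$, and which fractional solutions attain it. The existing upper and lower bounds both lose constant factors. We replace them by two arguments that lead to the same quantity, the product of the weight and the electrical resistance of a tree.

**(a). The value of the ratio.** An instance consists of an edge-weighted rooted tree and $k$ nonempty sets $g_1,\dots,g_k$, called groups. *Throughout the paper, groups consist of leaves.* We write OPT for the least weight of a subtree that contains the root and meets every group. A fractional solution assigns capacities to the edges so that each group, on its own, can receive a unit of flow from the root. The integrality ratio of a class of trees is the supremum, over its instances with $k$ groups, of OPT divided by the fractional optimum.

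**Definition 1.1.** *A rooted weighted tree is* ultrametric *if its leaves are equidistant from the root. For $c>1$, it is a $c$-HST if, after scaling, the edges between levels $i-1$ and $i$ have weight $c^{-i}$ and all leaves lie on one level, called the height.*

HSTs are due to Bartal [Bar96]; this uniform version is the one used in [HKK⁺07]. They are the targets of probabilistic metric embeddings [Bar96, FRT04], which place the original points at the leaves.

Garg, Konjevod and Ravi [GKR00] gave a rounding procedure that loses $O(H\log k)$ on trees of height $H$. Halperin et al. [HKK⁺07] proved the lower bound $\Omega(\log^2k)$ for $c$-HSTs and, with Gupta and Ravi, an upper bound of the same order. Their instance led to the $\log^{2-\epsilon}k$ hardness result of [HK03]. Recently, Hajiaghayi and Yun [HY26] and Belgi and Nutov [BN26] obtained polynomial-time approximation ratios $O(\log n\log k)$ and $O(\log^2k)$, respectively, on general $n$-vertex graphs. These guarantees are relative to OPT and do not bound the integrality ratio. We know of no earlier result that determines its leading constant on HSTs.

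**Theorem 1.2.** *The integrality ratio of ultrametric trees is $(\frac1{16}+o(1))\log_2^2k$.*

For fixed $c$, the answer involves a positive constant $\kappa(c)$, defined in Section 2.1.

**Theorem 1.3.** *Fix $c>1$. The integrality ratio of $c$-HSTs is $(\frac14\kappa(c)+o(1))\ln^2k$. For fixed $0<\alpha\le\frac12$, the ratio of $c$-HSTs of height at most $\alpha\log_ck$ is $(\alpha(1-\alpha)\kappa(c)+o(1))\ln^2k$. Moreover,*

$$\kappa(c)=\frac{c-1}{2c\ln c}\quad\text{for } c=2,3,4,\dots,\qquad \kappa(c)=\frac{\ln c}{4(c-1)\ln^22}\quad\text{for } c=2,\,2^{1/2},\,2^{1/3},\dots$$

The instance of [HKK⁺07] has $c=2$ and height $\frac12\log_2k$, the largest height covered by their proof. We find that, with a somewhat larger degree, it is an asymptotically worst 2-HST.

**(b). The worst fractional solutions.** Let $z_i$ be the cost that a fractional solution pays at level $i$, and let $z=\sum_iz_i$. It is shown in [HKK⁺07] that geometrically increasing $z_i$ permit better rounding, and it is suggested there that nearly equal $z_i$ are among the worst cases. The next theorem describes how the price of rounding can be distributed among the levels.

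**Theorem 1.4.** *Fix $c>1$ and a continuous $\lambda:[0,1]\to(0,\infty)$, and put $\lambda(t)=\lambda(1)$ for $t>1$. The bound*

$$\mathrm{OPT}\le(\kappa(c)+o(1))\ln^2k\cdot\sum_i\lambda\Big(\frac{i}{\log_ck}\Big)z_i$$

*holds uniformly over all $c$-HST instances and their fractional solutions if and only if*

$$(1-s)\int_0^s\frac{dt}{\lambda(t)}\le1\qquad\text{for all }0\le s\le 1.\tag{1}$$

**Corollary 1.5.** *Fix $c>1$, and consider $c$-HST instances with $k\to\infty$ and fractional solutions satisfying $\mathrm{OPT}/z\ge(\frac14\kappa(c)-o(1))\ln^2k$. Then the measures that put mass $z_i/z$ at $\min\{1,i/\log_ck\}$ converge weakly to the uniform distribution on $[0,\frac12]$.*

Our lower bound adapts the random instance and the union bound of [HKK⁺07]. Their main lemma is replaced by the comparison between percolation and conductance due to Lyons [Lyo92], in the sharp form of Marchal [Mar98]. The upper bound departs from the independent edge choices of [GKR00]. Particles descend the tree and split according to a fixed pattern, as in multilevel splitting for rare events [GHSZ99]. Their steps follow a distribution chosen by a minimax argument.

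**Organization.** Section 2 proves the lower bound and evaluates $\kappa(c)$. Section 3 presents the rounding procedure. Section 4 deduces the results above, and Section 5 lists some remaining questions.

## 2 Lower bounds on the integrality ratio

We first define $\kappa(c)$ (Section 2.1) and construct a random instance (Section 2.2). We then analyze its fractional and integral solutions (Sections 2.3 and 2.4), and compute the constant (Section 2.5).

### 2.1 The relaxation and the constant

Identify each non-root vertex $v$ with the edge to its parent, of weight $w_v$. Write $|v|$ for its level, and $V_i$ for the set of vertices at level $i$. A *unit flow* $f$ is a probability measure on the leaves, and $f(v)$ is the mass of the leaves below $v$. The relaxation is

$$\text{minimize }\sum_vw_vx_v\quad\text{subject to}\quad f_j(v)\le x_v\ \text{ for all }j,v,\qquad f_j\text{ a unit flow supported on }g_j.$$

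On a $c$-HST, $z_i=c^{-i}\sum_{v\in V_i}x_v$. In particular $z\ge z_1\ge1/c$.

**Parameters and notation.** Put $L=\ln k$ and $D=\log_ck$. Asymptotic notation refers to $k\to\infty$, and may depend on all parameters declared fixed.

A *template* of height $B\ge1$ is a finite tree $S$, with root $o$, whose leaves all lie at level $B$. Define

$$W(S)=\sum_{a\ne o}c^{-|a|},\qquad R(S)=1+\min_\theta\sum_{a\ne o}\big(c^{|a|}-c^{|a|-1}\big)\theta_a^2,$$

where $\theta$ ranges over the unit flows of $S$. The minimum is an effective resistance. It is attained by the unit current flow, which is positive on every edge. For this flow, set $\beta_a=\theta_a^2-\sum_{a'\text{ child of }a}\theta_{a'}^2\ge0$. Collecting the coefficients of each $\theta_a^2$ gives

$$R(S)=\sum_{a\in S}c^{|a|}\beta_a.\tag{2}$$

The constants of interest are

$$\gamma(c)=\liminf_{B\to\infty}\ \inf_{S\text{ of height }B}\frac{W(S)R(S)}{B^2},\qquad\kappa(c)=\frac{\gamma(c)}{2\ln c}.$$

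By Cauchy–Schwarz,

$$W(S)\,(R(S)-1)\ge\Big(\sum_{a\ne o}\theta_a\sqrt{1-1/c}\Big)^2=(1-1/c)B^2,\tag{3}$$

so $\gamma(c)>0$. The spherically symmetric template with $2^{\lceil i\log_2c\rceil}$ vertices at level $i$ has $W\le2B$ and $R\le B+1$, so $\gamma(c)$ is finite.

Both bounds use the function $G$ defined for $0<\psi\le\infty$ by

$$\frac1{1-e^{-\psi}}=\frac1\psi+\frac12+G(\psi).\tag{4}$$

We have $G(0+)=0$ and $G'(\psi)=\psi^{-2}-(2\sinh(\psi/2))^{-2}>0$. Hence $G$ is nonnegative and increasing.

### 2.2 The instance

Fix $c>1$, numbers $s,\epsilon\in(0,1)$, and positive numbers $\zeta_1,\dots,\zeta_J$. Let $B=\lfloor sD/J\rfloor$ and $H=JB$. For $1\le b\le J$, *band* $b$ consists of the levels $(b-1)B+1,\dots,bB$.

**Theorem 2.1.** *For all large $k$ there is an instance with $k$ groups, on a $c$-HST of height $H$, with the following properties.*

*(i) Some fractional solution has $z_i=(1+o(1))\zeta_b$ throughout each band $b$, except at $O(1)$ levels, where $z_i=O(1)$.*

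*(ii) $\mathrm{OPT}\ge M:=\frac12(1-\epsilon)^3\gamma(c)(1-s)LB^2\big(\sum_b\sqrt{\zeta_b}\big)^2$.*

Put $\zeta_0=1$, and fix an integer $\ell\ge1$ with $\zeta_{b-1}\le\epsilon\zeta_bc^\ell$ for all $b$. A vertex in the first $\ell-1$ levels of a band has one child. Every other non-leaf vertex has $d=\lceil L^7\rceil$ children. Thus each band begins with unbranched paths of $\ell$ edges, which we call *stems*. The number $n$ of vertices satisfies $\ln n=O(L\log L)$.

Let $X_0=1$, and for $i$ in band $b$ let

$$X_i=\zeta_b\,c^{\max\{i,\,(b-1)B+\ell\}},\qquad p_i=X_{i-1}/X_i.$$

The $p_i$ are at most 1 and are bounded away from 0. They equal 1 on edges that leave a vertex with one child.

The groups are generated independently. To generate one, declare each level-$i$ edge *open* independently with probability $p_i$, and take the leaves joined to the root by open paths.

**Overview of the analysis.** A cheap subtree has about $k^s$ leaves. It can therefore be tailored to only about $k^s$ groups, and it must miss a random group with probability at most about $k^{-(1-s)}$. This bounds its resistance from above, and the definition of $\gamma(c)$ then bounds its weight from below. With one band, the resulting ratio is proportional to $s(1-s)$.

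### 2.3 The fractional solution

**Lemma 2.2.** *With probability $1-o(1)$, all groups are nonempty and Theorem 2.1(i) holds.*

*Proof.* Fix a group and a vertex at level $i-1$ with $d$ children. By the Chernoff bound, at least $(1-L^{-2})p_id$ of its child edges are open, except with probability $e^{-\Omega(L^3)}$. With probability $1-o(1)$ this holds for all such pairs, of which there are at most $kn$.

For each group, send a unit of flow from the root and divide it equally among the open child edges at every vertex. The flow ends in the group. Its value on a level-$i$ edge is at most $(1-L^{-2})^{-H}X_i/|V_i|$. Taking this value as the capacity gives $z_i=(1+o(1))c^{-i}X_i$. □

### 2.4 The integral solution

It suffices to consider subtrees $Q$ that contain the root and have all their leaves at level $H$. Give each level-$i$ edge resistance $X_i-X_{i-1}$. Let $\mathcal R(Q)$ be the effective resistance between the root and the leaves of $Q$. The next lemma is Marchal's inequality [Mar98], of which we include a short proof.

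**Lemma 2.3.** *A fixed $Q$ misses a random group with probability at least $\exp(-2/\mathcal R(Q))$.*

*Proof.* For $v\in Q$, let $e^{-\psi_v}$ be the probability that no open path in $Q$ descends from $v$ to a leaf. Let $C_v$ be the effective conductance from $v$ to the leaves below it. We prove $\psi_v\le2X_{|v|}C_v$ by induction from the leaves, where both sides are infinite.

Let $v$ be at level $i$, and define $\phi_v$ by $1-e^{-\phi_v}=p_i(1-e^{-\psi_v})$. Since $\phi_v\le\psi_v$, we have $G(\phi_v)\le G(\psi_v)/p_i$. Hence (4) and the induction hypothesis give

$$\frac1{\phi_v}\ge\frac1{p_i\psi_v}+\frac{1-p_i}{2p_i}\ge\frac{1/C_v+X_i-X_{i-1}}{2X_{i-1}}.$$

For $u$ at level $i-1$, independence gives $\psi_u=\sum_v\phi_v$, where $v$ ranges over its children in $Q$. The series and parallel laws give $C_u=\sum_v(1/C_v+X_i-X_{i-1})^{-1}$. This completes the induction. □

**Lemma 2.4.** *For large $k$, every $Q$ satisfies $w(Q)\mathcal R(Q)\ge(1-\epsilon)^2\gamma(c)B^2\big(\sum_b\sqrt{\zeta_b}\big)^2$.*

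*Proof.* Partition the edges of $Q$ into *pieces*, each consisting of one stem and its descendants in the same band. A piece $P$ is a template of height $B$, and its stem ensures that $R(P)\ge c^\ell$. Let $\theta_P$ be the flow entering $P$ under a unit flow of minimum energy in $Q$.

Suppose that $P$ lies in band $b$, and put $t=(b-1)B$. Its weight is $c^{-t}W(P)$. Its stem has resistance $c^t(\zeta_bc^\ell-\zeta_{b-1})$, and its other edges have $\zeta_bc^t$ times their template resistances. The energy in $P$ is therefore at least

$$\theta_P^2\,\zeta_bc^t\big(R(P)-\zeta_{b-1}/\zeta_b\big)\ge(1-\epsilon)\,\theta_P^2\,\zeta_bc^tR(P).$$

For large $B$, we have $W(P)R(P)\ge(1-\epsilon)\gamma(c)B^2$. Applying Cauchy–Schwarz over all pieces yields

$$\sqrt{w(Q)\mathcal R(Q)}\ge(1-\epsilon)\sqrt{\gamma(c)}\,B\sum_b\sqrt{\zeta_b}\sum_{P\text{ in band }b}\theta_P.$$

Each inner sum equals 1. □

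*Proof of Theorem 2.1.* If $w(Q)\le M$, then Lemmas 2.3 and 2.4 show that $Q$ misses each group with probability at least $k^{-(1-\epsilon)(1-s)}$. It thus meets all groups with probability at most $\exp(-k^{s+\epsilon(1-s)})$.

Such a subtree is determined by its leaves, of which there are at most $Mc^H\le Mk^s$. As $M=O(L^3)$, there are at most $\exp(k^sL^{O(1)})$ candidates. A union bound proves (ii) with probability $1-o(1)$, and Lemma 2.2 supplies (i). □

**Remark.** For $c=2$, $s=\frac12$ and $J=\ell=\zeta_1=1$, the construction is that of [HKK⁺07] with a larger degree. In this case (3) gives $w(Q)\mathcal R(Q)\ge H^2/2$ directly. Since $\gamma(2)=\frac12$ by the next lemma, Theorem 2.1 holds for that instance without long stems.

### 2.5 Evaluating the constant

**Lemma 2.5.** *If $c\ge2$ is an integer, then $\gamma(c)=1-1/c$. For every $c>1$ we have $\gamma(c)\ge\frac{\log_2^2c}{2(c-1)}$, with equality when $c=2^{1/t}$ for a positive integer $t$.*

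*Proof.* For integer $c$, the complete $c$-ary template has $W=B$ and $R=1+(1-1/c)B$. This matches (3).

For the second claim, consider a template of large height $B$, with $n_i$ vertices at level $i$ and unit current flow $\theta$. Since $W\ge1/c$, we may assume that $R\le B^3$. By averaging, some level $h\in(B-\sqrt B,B]$ has $n_hc^{-h}\le W/\sqrt B$.

Regard each vertex above level $h$ that has $m$ children as $m-1$ successive binary splits. A split $\sigma$, at level $i_\sigma$, divides a flow into parts $u_\sigma$ and $u'_\sigma$. Summation by parts and (2) give

$$\sum_\sigma c^{-i_\sigma}=\sum_{i<h}(n_{i+1}-n_i)c^{-i}\le(c-1+B^{-1/2})W,\qquad\sum_\sigma2u_\sigma u'_\sigma c^{i_\sigma}=\sum_{|a|<h}c^{|a|}\beta_a\le R.$$

Let $\mathcal H$ be the entropy, in bits, of the distribution $\theta$ on level $h$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$ (see [Lin91]). By the chain rule and Cauchy–Schwarz,

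$$\mathcal H\le\sum_\sigma2\sqrt{u_\sigma u'_\sigma}\le\sqrt{2(c-1+B^{-1/2})WR}.$$

On the other hand, $\sum_{|a|=h}\theta_a^2=\sum_{|a|\ge h}\beta_a\le c^{-h}R$. Jensen's inequality therefore gives

$$\mathcal H\ge-\log_2(c^{-h}R)\ge(1-o(1))B\log_2c\qquad(B\to\infty).$$

Comparing the two estimates proves the lower bound.

Finally, let $c=2^{1/t}$ and $B=mt$. Give two children to the vertices at levels $0,t,\dots,(m-1)t$, and one child to all other non-leaf vertices. This template has $W=m/(c-1)$ and $R=m/2+1$. Thus $WR/B^2\to1/(2t^2(c-1))$, as required. □

## 3 A matching rounding procedure

**Theorem 3.1.** *Fix $c>1$, $0<\epsilon<\frac12$, and a function $\lambda$ as in Theorem 1.4 that satisfies (1). For all large $k$, every fractional solution on a $c$-HST can be rounded to a random feasible tree of expected weight at most*

$$(1+O(\epsilon))\,\kappa(c)L^2\sum_i\lambda(i/D)z_i,$$

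*where the constant in $O(\epsilon)$ is absolute.*

We outline the proof first. The levels are cut into blocks of constant height. Within each block we buy random images of a near-optimal template. The number of images is set so that the block adds a prescribed resistance for every group, and these resistances control the probability that the process loses a group. A group lost near level $sD$ can be connected separately at cost $O(k^{-s})$. Condition (1) makes these connections cheap in total.

### 3.1 Blocks and guiding measures

Fix a template $S$, of constant height $B$, whose parameters satisfy $WR\le(1+\epsilon)\gamma(c)B^2$. Let $\theta$ be its unit current flow, and put $\bar\beta_i=\sum_{|a|=i}\beta_a$. Then $\sum_{i=0}^Bc^i\bar\beta_i=R$ and $\bar\beta_B>0$.

We may assume that $x_v=\max_jf_j(v)$, and delete the vertices with $x_v=0$. As in [HKK⁺07], we may also assume that the height $H$ is at most $\lceil D\rceil$. Indeed, truncate the tree at that level and replace group members by their ancestors. Extending a solution to the original groups costs $O(kc^{-D})=O(z)$.

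Choose $\tau$ uniformly from $\{1,\dots,B\}$, and set $t_b=\tau+bB$. *Block* $b\ge0$ runs from level $t_b$ to level $t_{b+1}$. Let $b^*\ge0$ be the least index with $t_{b^*+1}\ge H$. Prolong each leaf, with its flows and group memberships, by a path down to level $t_{b^*+1}$. Each added level costs at most $z_H$. Blocks $0$ and $b^*$ are the *end blocks*. The others are *inner blocks*, and they use only original levels.

Define

$$Z_b=\sum_{i=0}^Bc^i\bar\beta_i\,z_{t_b+i},\qquad\rho_b=\begin{cases}L^{-3/2}&\text{for end blocks},\\[1mm] \dfrac{(1-\epsilon)B}{\lambda(t_b/D)\,DL}&\text{for inner blocks},\end{cases}\qquad m_b=\frac{(1+2\epsilon)c^{t_b}Z_b}{2\rho_b}.$$

Here $\rho_b$ is the resistance allowed to block $b$, and $m_b$ will be its expected number of template images. For a measure $y$ on $V_{t_{b+1}}$, we again write $y(v)$ for the mass below $v$.

**Lemma 3.2.** *For each block $b$ there is a strictly positive measure $y_b$ on $V_{t_{b+1}}$, of total mass $m_b$, such that for every group $j$,*

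$$\frac12\sum_{i=0}^B\bar\beta_i\sum_{v\in V_{t_b+i}}\frac{f_j(v)^2}{y_b(v)}\le\rho_b,\qquad\text{and}\qquad\frac{f_j(v)}{y_b(v)}=O(\rho_b)\ \text{ for all }v\text{ in the block}.\tag{5}$$

*Proof.* Let $X=\sum_{v\in V_{t_{b+1}}}x_v$, and let $\nu$ be the probability measure $x/X$ on that level. Consider the compact convex set of measures $\mu=(\mu'+\epsilon\nu)/(1+\epsilon)$, where $\mu'$ is any probability measure on the same level. On this set the functions

$$\mathcal E_j(\mu)=\sum_{i=0}^B\bar\beta_i\sum_{v\in V_{t_b+i}}\frac{f_j(v)^2}{\mu(v)}$$

are continuous and convex.

Given a probability vector $(\omega_j)$, take $\mu'=\sum_j\omega_jf_j$. Since $f_j(v)\le x_v$, we have $\sum_j\omega_jf_j(v)^2\le x_v\mu'(v)$. Consequently,

$$\sum_j\omega_j\mathcal E_j(\mu)\le(1+\epsilon)\sum_{i=0}^B\bar\beta_i\sum_{v\in V_{t_b+i}}x_v=(1+\epsilon)c^{t_b}Z_b.$$

By the minimax theorem, a single $\mu$ has $\mathcal E_j(\mu)\le(1+\epsilon)c^{t_b}Z_b$ for all $j$. Then $y_b=m_b\mu$ satisfies the first claim, with room to spare.

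For the second claim, $f_j(v)\le X\nu(v)\le2X\mu(v)/\epsilon$, while $\bar\beta_BX\le c^{t_b}Z_b$. Hence $f_j(v)/y_b(v)\le4\rho_b/(\epsilon\bar\beta_B)$. □

### 3.2 The procedure

A *particle* has a type $(b,a,v)$, where $b$ is a block, $a\in S$, and $v\in V_{t_b+|a|}$ is its position. All random choices below are independent.

1. For every $v\in V_{t_0}$, create a Poisson number of particles of type $(0,o,v)$, with mean $y_0(v)$.
2. Let every particle $(b,a,v)$ reproduce as follows.
   - (a) If $a$ is not a leaf of $S$, create one offspring $(b,a',v')$ for each child $a'$ of $a$. Its position is the child $v'$ of $v$ with probability $y_b(v')/y_b(v)$.
   - (b) If $a$ is a leaf and $b<b^*$, create a Poisson number of offspring of type $(b+1,o,v)$, with mean $\theta_ay_{b+1}(v)/y_b(v)$.
3. Buy the paths from the root to all positions of particles.
4. Connect each uncovered group to this tree by a shortest path, and discard the added levels.

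The output is always feasible. Since $\theta$ sums to 1 over the leaves of $S$, induction shows that the expected number of particles of type $(b,a,v)$, given $\tau$, is $y_b(v)$.

### 3.3 The probability of losing a group

Say that group $j$ is *lost at block* $h$ if no particle occupies a vertex $v\in V_{t_{h+1}}$ with $f_j(v)>0$. A second-moment estimate would be too weak here by a factor of two in the exponent. To avoid this loss, we thin the successful particles until the term $G$ in (4) becomes negligible.

**Lemma 3.3.** *Uniformly in $\tau$, $j$ and $h\le b^*$,*

$$\Pr[\,j\text{ is lost at block }h\,]\le\exp\Big(-\Big(\sum_{b\le h}\rho_b+o(1/L)\Big)^{-1}\Big).$$

*Proof.* Write $f=f_j$ and $K=L^{5/4}$, and stop the process after block $h$. Call a type $(h,a,v)$ *terminal* if $a$ is a leaf. Mark each terminal particle independently with probability $K\theta_af(v)/y_h(v)$, which is $O(L^{-1/4})$ by (5). If any particle is marked, the group is not lost.

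Let $q(b,a,v)$ be the probability that a particle of this type has a marked descendant, counting the particle itself. By backward induction, its expected number of marked descendants is $K\theta_af(v)/y_b(v)$. Thus $q(b,a,v)=O(L^{-1/4})$, and it is positive exactly when $f(v)>0$. From now on we consider only such $v$. There is a $\delta=o(1)$ with $G(-\ln(1-q))\le\delta$ for all these probabilities $q$. Define

$$\Gamma(b,a,v)=\frac{\theta_a^2f(v)^2}{y_b(v)\,q(b,a,v)}.$$

We bound $\Gamma$ in three cases.

*Case 1: $a$ is not a leaf.* For each child $a'$ of $a$, put

$$\bar q_{a'}=\sum_{v'\text{ child of }v}\frac{y_b(v')}{y_b(v)}\,q(b,a',v'),\qquad\psi_{a'}=-\ln(1-\bar q_{a'}).$$

Then $q(b,a,v)=1-e^{-\psi}$ with $\psi=\sum_{a'}\psi_{a'}$. Cauchy–Schwarz and (4) give

$$\frac{\theta_a^2}{\psi}\le\sum_{a'}\frac{\theta_{a'}^2}{\psi_{a'}}\le\sum_{a'}\theta_{a'}^2\Big(\frac1{\bar q_{a'}}-\frac12\Big).$$

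Using (4) once more,

$$\frac{\theta_a^2}{q(b,a,v)}\le\sum_{a'}\frac{\theta_{a'}^2}{\bar q_{a'}}+\frac{\beta_a}2+\delta\theta_a^2.$$

Since $f(v)=\sum_{v'}f(v')$, Cauchy–Schwarz also gives

$$\frac{f(v)^2}{y_b(v)\,\bar q_{a'}}\le\sum_{v'}\frac{f(v')^2}{y_b(v')\,q(b,a',v')}.$$

Combining the last two inequalities, we obtain

$$\Gamma(b,a,v)\le\sum_{a',v'}\Gamma(b,a',v')+\Big(\frac{\beta_a}2+\delta\theta_a^2\Big)\frac{f(v)^2}{y_b(v)}.\tag{6}$$

*Case 2: $a$ is a leaf and $b<h$.* Now $\beta_a=\theta_a^2$, and $q(b,a,v)=1-e^{-\psi}$ with $\psi=\theta_ay_{b+1}(v)\,q(b+1,o,v)/y_b(v)$. By (4),

$$\Gamma(b,a,v)\le\theta_a\Gamma(b+1,o,v)+\Big(\frac{\beta_a}2+\delta\theta_a^2\Big)\frac{f(v)^2}{y_b(v)}.\tag{7}$$

*Case 3: the type is terminal.* Here $\Gamma(h,a,v)=\theta_af(v)/K$. These values sum to $1/K$.

Add (6) and (7) over all non-terminal types. Every type other than the initial ones appears on the right with total coefficient 1. By (5), the terms containing $\beta_a/2$ contribute at most $\rho_b$ in block $b$. Also by (5), the terms containing $\delta$ contribute $O(\delta\rho_b)$, because $B$ is constant. Since $\sum_b\rho_b=O(1/L)$, we get

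$$\sum_{v\in V_{t_0}}\Gamma(0,o,v)\le\frac1K+(1+O(\delta))\sum_{b\le h}\rho_b=\sum_{b\le h}\rho_b+o(1/L).$$

The probability that no particle is marked is $\exp(-\sum_vy_0(v)q(0,o,v))$. As $\sum_{v\in V_{t_0}}f(v)=1$, Cauchy–Schwarz shows that the sum in this exponent is at least $1/\sum_v\Gamma(0,o,v)$. □

### 3.4 The weight of the solution

*Proof of Theorem 3.1.* We begin with Step 4. Let $I(s)=\int_0^sdt/\lambda(t)$ and $\eta=\epsilon/(2I(1))$. For a block $h$, put $s=t_h/D$, which is at most 1. The values $\rho_b$ of the inner blocks form a Riemann sum, so

$$L\sum_{b\le h}\rho_b=(1-\epsilon)I(s)+o(1)$$

uniformly in $h$. By (1), for large $k$,

$$(1-s+\eta)\big((1-\epsilon)I(s)+o(1)\big)\le1-\epsilon+\epsilon/2+o(1)\le1.$$

Lemma 3.3 therefore bounds the probability of losing a given group at block $h$ by $k^{-(1-s+\eta)}=c^{t_h}k^{-1-\eta}$.

A group that is never lost is covered in Step 3. If it is first lost at block $h\ge1$, some particle at level $t_h$ lies above one of its members, so connecting it costs $O(c^{-t_h})$. The same bound holds for $h=0$, since $t_0\le B$. Summing over the $k$ groups and $O(L)$ blocks, Step 4 has expected cost $O(Lk^{-\eta})=o(z)$.

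We turn to Step 3. Given $\tau$, the edges of block $b$ have expected weight at most

$$m_bc^{-t_b}W=\frac{(1+2\epsilon)WZ_b}{2\rho_b}.$$

For the end blocks this is $O(L^{3/2}z)$. The paths above level $t_0$ have expected weight $O(m_0)=O(L^{3/2}z)$ as well.

For each fixed $i$, a given level has the form $t_b+i$ with probability at most $1/B$. By (2) and the uniform continuity of $\lambda$,

$$\mathbb E_\tau\sum_{b\text{ inner}}\lambda(t_b/D)Z_b\le(1+o(1))\frac RB\sum_i\lambda(i/D)z_i.$$

The inner blocks thus have expected weight at most

$$(1+o(1))\,\frac{1+2\epsilon}{1-\epsilon}\cdot\frac{WR}{2B^2}\,DL\sum_i\lambda(i/D)z_i.$$

Here $\frac{WR}{2B^2}DL\le(1+\epsilon)\kappa(c)L^2$. All other costs total $O(L^{3/2}z)$, which is negligible because $\lambda$ is bounded away from zero. □

**Remark.** For fixed $c$, $\lambda$ and $\epsilon$, the procedure takes expected polynomial time, counting arithmetic operations, evaluations of $\lambda$ and random draws as single steps. Each level has total capacity between 1 and $k$, so the expected number of particles is $kL^{O(1)}$. The convex functions in Lemma 3.2 have polynomially bounded gradients, and the slack in $m_b$ allows their maximum to be minimized approximately.

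## 4 The ratio and its extremal solutions

*Proof of Theorem 1.4.* Sufficiency follows from Theorem 3.1, since $\epsilon$ is arbitrary.

Suppose that (1) fails at some $s$, necessarily in $(0,1)$. Divide $[0,s]$ into $J$ equal intervals, and let $\lambda_b$ be the maximum of $\lambda$ on the $b$th one. For large fixed $J$,

$$A:=(1-s)\frac sJ\sum_b\frac1{\lambda_b}>1.$$

Apply Theorem 2.1 with $\zeta_b=\lambda_b^{-2}$. Its fractional solution has $\sum_i\lambda(i/D)z_i\le(1+o(1))B\sum_b1/\lambda_b$. Since $B=(1+o(1))sL/(J\ln c)$, we get

$$\frac{\mathrm{OPT}}{\sum_i\lambda(i/D)z_i}\ge\big((1-\epsilon)^3A-o(1)\big)\kappa(c)L^2.$$

For small $\epsilon$, this violates the proposed bound. □

*Proof of Theorem 1.3.* The lower bounds follow from Theorem 2.1 with $J=\zeta_1=1$, taking $s=\frac12$ or $s=\alpha$ and letting $\epsilon\to0$. For unrestricted height, the upper bound is Theorem 1.4 with $\lambda\equiv\frac14$.

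For height at most $\alpha D$, put $\lambda=(1+\epsilon)\alpha(1-\alpha)$ on $[0,\alpha]$. Extend it continuously, with large enough values that $\int_\alpha^1dt/\lambda(t)\le\epsilon/(1+\epsilon)$. Then (1) holds because $\alpha\le\frac12$, and we let $\epsilon\to0$. The values of $\kappa(c)$ come from Lemma 2.5. □

*Proof of Corollary 1.5.* Let $\xi$ be a subsequential weak limit of the measures. By Theorem 1.4, $\int\lambda\,d\xi\ge\frac14$ whenever $\lambda$ satisfies (1).

Let $\varphi$ be continuous on $[0,1]$. For small $\epsilon$ of either sign, set

$$A_\epsilon=\max_{0\le s\le1}4(1-s)\int_0^s(1+\epsilon\varphi(t))\,dt=1+2\epsilon\int_0^{1/2}\varphi(t)\,dt+O(\epsilon^2).$$

The expansion holds because $4s(1-s)=1-4(s-\frac12)^2$ and the coefficient of $\epsilon$ is Lipschitz in $s$. The function $\lambda=A_\epsilon/(4(1+\epsilon\varphi))$ satisfies (1), so

$$1\le4\int\lambda\,d\xi=1+\epsilon\Big(2\int_0^{1/2}\varphi(t)\,dt-\int\varphi\,d\xi\Big)+O(\epsilon^2).$$

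The expression in parentheses must vanish for every $\varphi$. Hence $\xi$ is uniform on $[0,\frac12]$, and compactness gives convergence of the whole sequence. □

*Proof of Theorem 1.2.* For $c=2^{1/t}$, Theorem 1.3 gives the ratio $\big(\frac{\ln c}{16(c-1)}+o(1)\big)\log_2^2k$. Letting $t\to\infty$ proves the lower bound.

For the upper bound we use a random shift of scales, as in [FRT04]. Let all leaves be at distance $\Delta>0$ from the root, and regard edges as line segments. The *altitude* of a point is its distance to the leaves below it. Let $X(h)$ be the total capacity of the edges crossing altitude $h$. Then $z=\int_0^\Delta X(h)\,dh\ge\Delta$.

Choose $U$ uniformly in $[0,1]$, and put $h_i=2^{U-i}\Delta$ for $1\le i\le H:=\lceil\log_2k\rceil+1$. Form a 2-HST with the same root, whose level-$i$ vertices are the points at altitude $h_i$, joined according to ancestry. Its level-$i$ edges have weight $h_i$. Replace group members by their ancestors at level $H$, and give each point the capacity of the original edge containing it. This is a fractional solution of expected cost

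$$\mathbb E\sum_ih_iX(h_i)\le\frac1{\ln2}\int_0^\Delta X(h)\,dh=\frac z{\ln2}.$$

Each new edge weighs at least as much as the path it represents, since $h_{i-1}-h_i=h_i$ and $\Delta-h_1\le h_1$. An integral solution of the new instance therefore yields one of the original instance, at an additional cost of at most $kh_H\le\Delta\le z$. Theorem 1.3 with $c=2$ now gives

$$\mathrm{OPT}\le\Big(\frac1{16\ln2}+o(1)\Big)L^2\cdot\frac z{\ln2}+z=\Big(\frac1{16}+o(1)\Big)z\log_2^2k.\qquad\square$$

## 5 Discussion

Our upper bound uses the fact that all leaves below a point are equally far from it, so that one splitting schedule serves every group. The lower bound of Theorem 1.2 applies to the class of all trees, but we have not determined the leading constant for that class. Is it also $\frac1{16}$?

We have evaluated $\gamma(c)$ only for integers and for roots of 2, where periodic templates are asymptotically optimal. For other values, such as $c=5/2$, it remains to identify the best templates.

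Finally, these constants describe the relaxation and are not hardness thresholds. In quasi-polynomial time one can achieve the ratio $O(\log^2k/\log\log k)$ [GLL23].
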